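\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dM}{d_{\M}}
\newcommand{\IF}{\mathrm{IF}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\inj}{inj}

\title{An Elementary Proof of Asymptotic Normality\\ for Riemannian Ordinary Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Ordinary Least Squares (ROLS), due to Chen, Huang, and Zeng, regresses a manifold-valued response on manifold-valued and scalar predictors.
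Their main theorem states that the estimator is asymptotically linear and normal, which justifies tests of individual coefficients.
Its existing proofs import either the limit theory of Fr\'echet means or the empirical-process theory of $Z$-estimators.
We give a short proof that imports neither.
One deterministic inequality bounds the linearization error of ROLS by the squared norm of a centered sample mean in a fixed Euclidean space.
The theorem then follows from Markov's inequality and the classical central limit theorem, with the remainder sharpened from $o_P(1)$ to $O_P(n^{-1/2})$.
The same inequality reduces the pairs bootstrap to the bootstrap of a mean and gives an $O(n^{-1})$ excess prediction bound.
\end{abstract}

\section{Introduction}

Testing a regression coefficient requires the sampling distribution of its estimator.
For Euclidean least squares this takes a few lines, because the estimator is a smooth function of finitely many sample means.
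\citet{CHZ} extend least squares to data such as diffusion tensors, dihedral angles, and wind directions.
Their estimator, ROLS, fits a linear model to the logarithms of the observations at the empirical Fr\'echet means.
These base points solve a possibly nonconvex problem, and on a curved manifold their error can contribute to the limit law.
The main theorem of \citet[Theorem~4.5]{CHZ} identifies that law and derives $t$- and Wald tests from it.

Existing arguments handle the base points with additional limit theorems (Table~\ref{tab:routes}).
The proof in Appendix~E of \citet{CHZ} compares ROLS with an oracle estimator through Neyman orthogonality, and quotes the asymptotic linearity of Fr\'echet means \citep{BP05,BL17}.
\citet{Soto} use the same input for transported cross-covariances.
A second proof, in Appendix~E.1 of \citet{CHZ}, establishes consistency of all parameters, verifies a Donsker condition, and applies the $Z$-estimator theorem of \citet[Theorem~5.21]{vdV}.
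One could also use the theory of two-step estimators \citep[Section~6]{NM}, which requires consistency and a uniform law of large numbers for the Jacobian.

\begin{table}[t]
\centering
\caption{Routes to the expansion of $\sqrt n(\hat\beta_n-\beta^*)$. LLN: law of large numbers. CLT: central limit theorem.}
\label{tab:routes}
\small
\begin{tabular}{lp{0.45\textwidth}l}
\toprule
Route & Limit theorems used besides the classical CLT & Stated remainder\\
\midrule
Chen et al., Appendix E & LLN; asymptotic linearity of Fr\'echet means & $o_P(1)$\\
Chen et al., Appendix E.1 & Consistency of Fr\'echet means; uniform LLN; Donsker and $Z$-estimator theorems & $o_P(1)$\\
Two-step estimation & Consistency of Fr\'echet means; uniform LLN & $o_P(1)$\\
\midrule
This paper & None & $O_P(n^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

We show that finitely many sample means still suffice.
There is a fixed, centered, square-integrable vector $T(O)$, depending on one observation $O$, such that
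\[
 \Bigl\|\hat\beta_n-\beta^*-\frac1n\sum_{i=1}^n\IF(O_i)\Bigr\|
 \le C\,\Bigl\|\frac1n\sum_{i=1}^nT(O_i)\Bigr\|^2
\]
for every data set on which the right side is small.
Here $\IF$ is the influence function of \citet{CHZ}.
The right side has expectation $C\,\E\|T\|^2/n$, and that is all one needs to know about the remainder.

The ingredients are classical.
Expanding an estimating equation goes back to \citet{Cramer}.
Localizing a minimizer with a finite cover goes back to \citet{Wald}; \citet{Pal} gives a recent version for Fr\'echet means.
\citet{BG} reduce minimum-contrast estimators to finitely many sample means, and \citet{Kuchibhotla} develops deterministic linearization inequalities for smooth $M$-estimators, including least squares.
These last two works are the closest in method.
Our contribution is to put the global localization, the base points, and the normal equations under a single sample mean, which has three consequences:
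\begin{itemize}
\item The main theorem of \citet{CHZ} has a short proof that includes everything needed about Fr\'echet means and gives a sharper remainder (Theorem~\ref{thm:main}).
\item The pairs bootstrap needs no second analysis of the estimator, since the inequality also holds for resamples (Corollary~\ref{cor:boot}).
\item Taking expectations gives the parametric prediction rate (Corollary~\ref{cor:pred}).
\end{itemize}

\section{Notation and Preliminaries}
\label{sec:prelim}

Let $\M$ be a smooth, connected, complete $d$-dimensional Riemannian manifold, with distance $\dM$ and injectivity radius $\inj_m$ at $m$.
We use two textbook facts \citep[Chapters~6 and~10]{Lee}.
First, closed bounded sets are compact.
Second, the set $\{(m,x):\dM(m,x)<\inj_m\}$ is open, $\Log_m(x)$ is jointly smooth on it, and there
\begin{equation}\label{eq:grad}
 \nabla_m\tfrac12\dM^2(x,m)=-\Log_m(x).
\end{equation}

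An observation is $O=(X_0,X_1,\dots,X_p,z)\in\M^{p+1}\times\R^q$, where $X_0=Y$ is the response.
Its law is $P$, and $P_n$ is the empirical measure of independent copies $O_1,\dots,O_n$.
We write $Qf=\int f\,dQ$ and $\bar z=Pz$.
Norms of vectors and matrices are Euclidean norms of their entries.

A Fr\'echet mean of $X_j$ under $Q$ is a global minimizer of $m\mapsto\frac12Q\,\dM^2(X_j,m)$.
Throughout, each $X_j$ has a unique Fr\'echet mean $\bar X_j$ under $P$, with $\bar Y=\bar X_0$, and there are constants $r_j$ such that
\begin{equation}\label{eq:inj}
 \dM(X_j,\bar X_j)\le r_j<\inj_{\bar X_j}\quad\text{almost surely},\qquad j=0,\dots,p.
\end{equation}
Let $K$ be the product of the closed balls with centers $\bar X_j$ and radii $r_j$.
It is compact, and we take $K\times\R^q$ as the sample space.
From now on, $Q$ denotes a finitely supported probability measure on this space.

\section{Riemannian Ordinary Least Squares}

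We write the estimator in local coordinates, and then give a condition under which its base points lie in the coordinate patch.

\subsection{Model and Estimation}

We use the charts of \citet[Appendix~E.1]{CHZ}.
Choose an orthonormal frame at each $\bar X_j$.
For small $a_j\in\R^d$, put $m_j(a_j)=\Exp_{\bar X_j}(a_j)$ and carry the frame there by parallel transport along the radial geodesic.
All tangent vectors are written in these frames.
The vector $\theta=(a_0,\dots,a_p,c)$ specifies the base points $m_j=m_j(a_j)$ and a center $\bar z+c$ for $z$.
With $\Gamma_{m_j\to m_0}$ the parallel transport used by ROLS, define the following functions of $O$:
\begin{align*}
 w(\theta)&=\Log_{m_0}(Y),\qquad
 u_j(\theta)=\Gamma_{m_j\to m_0}\Log_{m_j}(X_j),\qquad
 \tilde z(\theta)=z-\bar z-c,\\
 Z(\theta)&=\bigl[u_1(\theta),\dots,u_p(\theta),\ \tilde z_1(\theta)I_d,\dots,\tilde z_q(\theta)I_d\bigr]^\top\in\R^{(p+qd)\times d}.
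\end{align*}
An omitted argument means $\theta=0$, and a dot denotes the $\theta$-derivative at $0$.
A coefficient vector is $\beta=(\alpha_1,\dots,\alpha_p,v_1,\dots,v_q)$, with $\alpha_j\in\R$ and $v_k\in\R^d$.
The population Gram matrix, coefficient, and residual are
\[
 \Sigma(\theta)=P[Z(\theta)Z(\theta)^\top],\qquad
 \beta^*(\theta)=\Sigma(\theta)^{-1}P[Z(\theta)w(\theta)],\qquad
 \varepsilon=w-Z^\top\beta^*.
\]

\begin{definition}[ROLS fit]
Choose any Fr\'echet means of $X_0,\dots,X_p$ under $Q$, and center $z$ at $Qz$.
Let $\theta_Q$ be the coordinates of this choice, and put
\[
 \Sigma_Q=Q[Z(\theta_Q)Z(\theta_Q)^\top],\qquad
 \beta_Q=\Sigma_Q^{-1}Q[Z(\theta_Q)w(\theta_Q)].
\]
The ROLS estimator is $\hat\beta_n=\beta_{P_n}$.
The means are selected measurably, and $\hat\beta_n$ takes an arbitrary value when these expressions are undefined.
\end{definition}

With this choice of frames, $\hat v_k$ and $v_k^*$ are compared after parallel transport between the population and empirical response means, as in the original theorem.

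\subsection{Geometric Localization}

A Taylor expansion cannot exclude a distant minimizer of the empirical Fr\'echet function.
A fixed finite list of averages can.
Write $\bar X=(\bar X_0,\dots,\bar X_p)$ and $D^2(x,m)=\sum_{j=0}^p\dM^2(x_j,m_j)$.

\begin{lemma}[Finite localization]\label{lem:loc}
For each $\rho>0$ there are continuous functions $g_1,\dots,g_L$ on $K$ and a number $\delta_0>0$ with the following property.
If $|(Q-P)g_l|\le\delta_0$ for all $l$, then every tuple $m$ of Fr\'echet means under $Q$ satisfies $D(m,\bar X)<\rho$.
\end{lemma}

Appendix~\ref{app:loc} contains the proof. We need the lemma for only one value of $\rho$.

\section{Statistical Properties}

The results of this section share one set of conditions.

\begin{assumption}\label{ass}
(i) The population Fr\'echet means are unique and~\eqref{eq:inj} holds.
(ii) The Hessian $H_j$ of $m\mapsto\frac12P\,\dM^2(X_j,m)$ at $\bar X_j$ is nonsingular for $j=0,\dots,p$.
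(iii) Each $\Gamma_{m_j\to m_0}$ is $C^2$ in $(m_j,m_0)$ near $(\bar X_j,\bar Y)$.
(iv) $P\|z\|^4<\infty$, and $\Sigma$ is nonsingular.
\end{assumption}

The estimating functions for the centers and for the coefficients are
\[
 \ell(\theta)=\bigl(\Log_{m_0}(X_0),\dots,\Log_{m_p}(X_p),\tilde z(\theta)\bigr),\qquad
 s(\theta)=Z(\theta)\{w(\theta)-Z(\theta)^\top\beta^*\}.
\]
In $s(\theta)$ the coefficient stays fixed at $\beta^*=\beta^*(0)$.
Put $H=\mathrm{diag}(H_0,\dots,H_p,I_q)$ and $J=\partial_\theta\beta^*(0)$, and define
\begin{equation}\label{eq:IF}
 \psi=H^{-1}\ell,\qquad
 \IF=\Sigma^{-1}Z\varepsilon+J\psi,\qquad
 \Sigma_\beta=P[\IF\,\IF^\top].
\end{equation}

\subsection{Deterministic Linearization}

\begin{proposition}[Quadratic remainder]\label{prop:lin}
Under Assumption~\ref{ass}, there are constants $\delta,C>0$ and a function $T\colon K\times\R^q\to\R^N$, with $PT=0$ and $P\|T\|^2<\infty$, such that the following holds.
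Both $\psi$ and $\IF$ are linear functions of $T$.
Whenever $\Delta:=\|QT\|\le\delta$, the fit is defined for every choice of Fr\'echet means under $Q$, and
\begin{equation}\label{eq:lin}
 \|\theta_Q-Q\psi\|+\|\beta_Q-\beta^*-Q\,\IF\|\le C\Delta^2.
\end{equation}
\end{proposition}

Appendix~\ref{app:lin} proves this with one Taylor expansion.
The objects $T$, $\delta$, and $C$ depend on $P$ and the geometry, but not on $Q$.

\subsection{Asymptotic Normality and Wald Tests}

Taking $Q=P_n$ gives the main theorem (Appendix~\ref{app:main}).

\begin{theorem}[Asymptotic normality and coefficient tests]\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
 \sqrt n(\hat\beta_n-\beta^*)=n^{-1/2}\sum_{i=1}^n\IF(O_i)+O_P(n^{-1/2})
 \xrightarrow{d}\mathcal N(0,\Sigma_\beta).
\end{equation}
Let $\hat\Sigma_\beta$ be any consistent estimator of $\Sigma_\beta$.
If $[\Sigma_\beta]_{jj}>0$, respectively if the block $\Sigma_\beta^{kk}$ belonging to $v_k$ is nonsingular, then
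\[
 \frac{\sqrt n(\hat\alpha_j-\alpha_j^*)}{[\hat\Sigma_\beta]_{jj}^{1/2}}\xrightarrow{d}\mathcal N(0,1),
 \qquad
 n(\hat v_k-v_k^*)^\top(\hat\Sigma_\beta^{kk})^{-1}(\hat v_k-v_k^*)\xrightarrow{d}\chi^2_d.
\]
In particular, the $t$-test of $\alpha_j^*=0$ and the Wald test of $v_k^*=0$ have asymptotically correct level.
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:same}
Every part of Assumption~\ref{ass} is among the hypotheses of Theorem~4.5 of \citet{CHZ}.
Their influence function is~\eqref{eq:IF} without the centering coordinate $c$.
The columns of $J$ belonging to $c$ vanish (Appendix~\ref{app:main}), so the two functions are equal, and Theorem~\ref{thm:main} contains their theorem in full.
Like their second proof, ours uses neither correct specification nor the curvature-dependent Afsari bound on the support.
\end{remark}

Next let $P_n^\dagger$ be the empirical measure of $n$ independent draws from $P_n$, and let $\hat\beta_n^\dagger=\beta_{P_n^\dagger}$.
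Thus the means, logarithms, and transports are all recomputed.
Applying~\eqref{eq:lin} to both measures recovers Corollary~4.6 of \citet{CHZ} (Appendix~\ref{app:boot}).

\begin{corollary}[Pairs bootstrap]\label{cor:boot}
Under Assumption~\ref{ass}, the conditional law of $U_n=\sqrt n(\hat\beta_n^\dagger-\hat\beta_n)$ given the data converges weakly, in probability, to $\mathcal N(0,\Sigma_\beta)$.
If $\tau_n\to\infty$ slowly enough, then
\[
 \E\bigl[U_nU_n^\top\mathbf 1\{\|U_n\|^2\le\tau_n\}\mid O_1,\dots,O_n\bigr]\xrightarrow{P}\Sigma_\beta,
\]
so this matrix may serve as $\hat\Sigma_\beta$ in Theorem~\ref{thm:main}.
\end{corollary}

\subsection{Prediction Rate}

Suppose the sectional curvature is at least $\kappa_-$.
Put $\tilde\eta(r)=\sinh(\sqrt{-\kappa_-}\,r)/(\sqrt{-\kappa_-}\,r)$ if $\kappa_-<0$, and $\tilde\eta(r)=1$ otherwise.
For a new observation independent of the sample, let $\hat\xi$ be the fitted tangent vector at the empirical response mean, and let $\hat Y$ be its image under the exponential map there.

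\begin{corollary}[Prediction error]\label{cor:pred}
Let Assumption~\ref{ass} hold.
Suppose $\dM(Y,\bar Y)$, $\dM(\hat Y,\bar Y)$, and $\|\hat\xi\|$ are almost surely at most a constant $r_0\in(0,\inj_{\bar Y})$.
Then, with $C'$ independent of $n$,
\[
 \E\,\dM^2(\hat Y,Y)\le\tilde\eta(r_0)^2\bigl\{P\|\varepsilon\|^2+C'/n\bigr\}.
\]
\end{corollary}

This is the bound of Theorem~4.2 of \citet{CHZ}, where $P\|\varepsilon\|^2$ is written $\sigma^2+b^2$ and the constant is normalized differently.
We obtain it under more explicit hypotheses than that statement lists.
We require parts (ii) and (iii) of Assumption~\ref{ass}, and we read its radius condition on predictions as also bounding $\hat\xi$.
The proof, in Appendix~\ref{app:pred}, plays no role in Theorem~\ref{thm:main}.

\section{Conclusions}

Up to a quadratic error, ROLS is a linear function of one finite-dimensional sample mean.
Its limit law and its bootstrap therefore follow from the corresponding facts about means.

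The argument has two limitations.
First, its constants come from compactness, so it gives no useful control when the dimension grows with $n$.
Second, like the original theorem, it keeps the data away from the cut locus.
Mass near the cut locus invalidates the pointwise Taylor bound and can change the limit law of the means \citep{HLW}.

\appendix
\bigskip
\noindent
Appendices~\ref{app:loc} and~\ref{app:lin} and the opening of Appendix~\ref{app:main} form the complete proof of the main theorem.
Appendices~\ref{app:boot} and~\ref{app:pred} prove the two corollaries.

\section{Proof of Finite Localization (Lemma~\ref{lem:loc})}
\label{app:loc}

\begin{proof}
Put $g_m=D^2(\cdot,m)-D^2(\cdot,\bar X)$.
A tuple $m$ of Fr\'echet means under $Q$ has $Qg_m\le0$, so it suffices to show $Qg_m>0$ whenever $D(m,\bar X)\ge\rho$.

Let $R=\max_{x\in K}D(x,\bar X)$.
If $D(m,\bar X)>2R$, then $g_m>0$ on $K$ by the triangle inequality.
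The remaining set $A=\{m:\rho\le D(m,\bar X)\le2R\}$ is compact, and $m\mapsto g_m$ is continuous in the supremum norm on $K$.
By uniqueness of the population means, $Pg_m\ge3\delta_0$ on $A$ for some $\delta_0>0$.
Choose finitely many members $g_1,\dots,g_L$ of $\{g_m:m\in A\}$ so that each member is uniformly within $\delta_0$ of one of them.
For $m\in A$ and the corresponding $l$,
\[
 Qg_m\ge Qg_l-\delta_0\ge Pg_l-2\delta_0\ge\delta_0>0.\qedhere
\]
\end{proof}

\section{Proof of the Quadratic Remainder (Proposition~\ref{prop:lin})}
\label{app:lin}

\begin{proof}
Let $f(\theta)$ list the entries of $\ell(\theta)$, $s(\theta)$, and $Z(\theta)Z(\theta)^\top$.
By~\eqref{eq:inj} and compactness of $K$, there is a closed ball $\|\theta\|\le\rho_0$ inside the chart on which $\dM(m_j,x_j)<\inj_{m_j}$ for all $x\in K$ and the transports are $C^2$.
On this ball the logarithms, the transports, and their first two $\theta$-derivatives are uniformly bounded.
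Since $f(\theta)$ is at most quadratic in $z$, it and its first two derivatives are bounded by a constant times $1+\|z\|^2$.
In particular, we may differentiate under $P$.

The identities we need are
\begin{equation}\label{eq:pop}
 P\ell=0,\qquad P\dot\ell=-H,\qquad Ps=0,\qquad P\dot s=\Sigma J.
\end{equation}
For the first two, \eqref{eq:grad} shows that the $j$th block of $P\ell(\theta)$ is minus the gradient of the $j$th Fr\'echet function, written in a radially parallel frame, while the last block is $-c$.
For the other two, evaluate and differentiate $Ps(\theta)=\Sigma(\theta)\{\beta^*(\theta)-\beta^*\}$ at $0$.

\medskip\noindent\textbf{The vector $T$.}
Let $T$ list the entries of $f$ and $\dot f$, the function $\|z\|^2$, and the functions $g_l$ of Lemma~\ref{lem:loc} for a radius $\rho$ chosen below, each minus its $P$-mean.
Then $PT=0$, and $P\|T\|^2<\infty$ by the fourth-moment condition.
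By~\eqref{eq:pop}, $\ell$ and $s=Z\varepsilon$ are subvectors of $T$, so $\psi$ and $\IF$ are linear in $T$.

If $\Delta\le1$, then $Q\|z\|^2\le P\|z\|^2+1$.
For $\|\theta\|\le\rho_0$, Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
\begin{split}
 \|Qf(\theta)-Qf-(P\dot f)\theta\|
 &\le Q\|f(\theta)-f-\dot f\theta\|+\|(Q-P)\dot f\|\,\|\theta\|\\
 &\le C_1(\|\theta\|+\Delta)\|\theta\|,
\end{split}
\end{equation}
where $C_1$ does not depend on $\rho$.
Fix $0<\rho\le\rho_0/2$ with $3\rho\,C_1\|H^{-1}\|\le\frac12$, and take $\delta\le\min(1,\rho,\delta_0)$.

\medskip\noindent\textbf{The base points.}
Let $\Delta\le\delta$ and $\theta=\theta_Q$.
Lemma~\ref{lem:loc} places the means in the chart, within distance $\rho$ of $\bar X$, and $\|c\|=\|Qz-\bar z\|\le\Delta$.
Hence $\|\theta\|\le2\rho\le\rho_0$.
By~\eqref{eq:grad}, the first-order conditions for the means read $Q\ell(\theta)=0$.
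The $\ell$-block of~\eqref{eq:taylor}, multiplied by $H^{-1}$, now gives
\[
 \|\theta-Q\psi\|\le C_1\|H^{-1}\|(\|\theta\|+\Delta)\|\theta\|\le\tfrac12\|\theta\|.
\]
Thus $\|\theta\|\le2\|Q\psi\|=O(\Delta)$, where $O(\cdot)$ hides constants independent of $Q$.
Substituting this into the middle term gives $\theta=Q\psi+O(\Delta^2)$.

\medskip\noindent\textbf{The coefficients.}
The other two blocks of~\eqref{eq:taylor} give
\[
 Qs(\theta)=Qs+\Sigma J\theta+O(\Delta^2)=\Sigma\,Q\,\IF+O(\Delta^2),
 \qquad \Sigma_Q=\Sigma+O(\Delta).
\]
After decreasing $\delta$, the matrix $\Sigma_Q$ is invertible with inverse $\Sigma^{-1}+O(\Delta)$.
Since $Q\,\IF=O(\Delta)$, the definition of $\beta_Q$ yields
\[
 \beta_Q-\beta^*=\Sigma_Q^{-1}Qs(\theta)=Q\,\IF+O(\Delta^2).\qedhere
\]
\end{proof}

\section{Proof of Asymptotic Normality (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Put $\Delta_n=\|P_nT\|$.
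Independence gives $\E\Delta_n^2=P\|T\|^2/n$, so $\Delta_n^2=O_P(n^{-1})$ by Markov's inequality.
Proposition~\ref{prop:lin} therefore applies with probability tending to one, and
\[
 \hat\beta_n-\beta^*=P_n\IF+O_P(n^{-1}).
\]
The vector $\IF$ is centered and square-integrable, being linear in $T$.
The classical CLT gives~\eqref{eq:main}.
Both test limits follow by taking the relevant coordinates and applying Slutsky's lemma.
\end{proof}

To check Remark~\ref{rem:same}, observe that $\partial_{c_k}s=(\partial_{c_k}Z)\varepsilon+Zv_k^*$ at $\theta=0$, where $\partial_{c_k}Z$ is a constant matrix.
From $P\ell=0$ we get $PZ=0$ and $P\varepsilon=0$.
Hence the $c$-columns of $J=\Sigma^{-1}P\dot s$ vanish, as \citet[Appendix~E.1]{CHZ} also note.

\subsection{Validity of the Pairs Bootstrap}
\label{app:boot}

We use the bootstrap CLT for a mean (\citealp{BF}; \citealp[Theorem~23.4]{vdV}).
It states that if $\phi$ is vector-valued with $P\|\phi\|^2<\infty$, then almost surely the conditional law of $\sqrt n(P_n^\dagger-P_n)\phi$ converges weakly to $\mathcal N(0,\mathrm{Cov}_P\,\phi)$.

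\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Under the joint law of the sample and the resample,
\[
 \E\|P_n^\dagger T\|^2=\E\|P_nT\|^2+\E\|(P_n^\dagger-P_n)T\|^2\le2P\|T\|^2/n.
\]
Apply Proposition~\ref{prop:lin} to $P_n^\dagger$ and to $P_n$, and subtract:
\[
 U_n=\sqrt n(P_n^\dagger-P_n)\IF+O_P(n^{-1/2}).
\]
The conditional probability that the remainder exceeds a fixed positive number in norm has expectation tending to zero, so it tends to zero in probability.
The bootstrap CLT with $\phi=\IF$ proves the first claim.

For fixed $\tau>0$, the map $u\mapsto uu^\top\mathbf 1\{\|u\|^2\le\tau\}$ is bounded, and it is continuous almost everywhere under $\mathcal N(0,\Sigma_\beta)$.
Its conditional expectation at $U_n$ thus converges in probability to its Gaussian expectation.
The latter tends to $\Sigma_\beta$ as $\tau\to\infty$, and a diagonal choice of $\tau_n$ proves the second claim.
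\end{proof}

In practice, $\hat v_k^\dagger$ is transported directly from the resampled response mean $m_0(a^\dagger)$ to the sample response mean $m_0(a)$.
In our frames this transport is a smooth matrix function of $(a^\dagger,a)$ that equals $I_d$ when either argument is $0$.
It is therefore $I_d+O(\|a^\dagger\|\,\|a\|)=I_d+O_P(n^{-1})$, and the corollary is unaffected.

\section{Proof of the Prediction Rate (Corollary~\ref{cor:pred})}
\label{app:pred}

As in \citet[Appendix~D]{CHZ}, we pass to the tangent space by the Rauch comparison theorem \citep[Theorem~1.28]{CE}.
On the ball of radius $r_0<\inj_{\bar Y}$, it bounds the operator norm of the differential of $\Exp_{\bar Y}$ by $\tilde\eta(r_0)$.
Integrating along a segment gives
\begin{equation}\label{eq:rauch}
 \dM(\hat Y,Y)\le\tilde\eta(r_0)\,\|w-\Log_{\bar Y}(\hat Y)\|.
\end{equation}

\begin{proof}
Choose a smooth function $\chi$ on $\R^d$ that equals $1$ for $\|v\|\le r_0$ and has compact support in $\{\|v\|<\inj_{\bar Y}\}$.
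For small $a$, the function
\[
 h(a,v)=\chi(v)\bigl\{\Log_{\bar Y}\bigl(\Exp_{m_0(a)}v\bigr)-v\bigr\},
\]
extended by zero, is smooth with bounded derivatives, and $h(0,\cdot)=0$.
Define
\[
 \mathcal R(\theta,\beta)=P\bigl\|w-Z(\theta)^\top\beta-h\bigl(a_0,Z(\theta)^\top\beta\bigr)\bigr\|^2.
\]
Near $(0,\beta^*)$, the integrand and its first two derivatives are bounded by a constant times $(1+\|z\|)^3$.
Hence $\mathcal R$ is $C^2$ there, and $\mathcal R(0,\beta^*)=P\|\varepsilon\|^2$.

Decrease $\delta$ if necessary, and let $G=\{\Delta_n\le\delta\}$.
On $G$, inequality~\eqref{eq:rauch} bounds the prediction error, conditional on the sample, by $\tilde\eta(r_0)^2\,\mathcal R(\theta_{P_n},\hat\beta_n)$.
Taylor's theorem and Proposition~\ref{prop:lin} give a fixed vector $\lambda$ such that
\[
 \mathcal R(\theta_{P_n},\hat\beta_n)=P\|\varepsilon\|^2+\lambda^\top P_nT+O(\Delta_n^2)\quad\text{on }G.
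\]
The linear term has mean zero, so
\[
 \bigl|\E[\lambda^\top P_nT\,\mathbf 1_G]\bigr|
 =\bigl|\E[\lambda^\top P_nT\,\mathbf 1_{G^c}]\bigr|
 \le\|\lambda\|\,\E\Delta_n^2/\delta.
\]
The event $G^c$ contributes at most $4r_0^2\Pr(G^c)\le4r_0^2\,\E\Delta_n^2/\delta^2$ to the prediction error.
Since $\E\Delta_n^2=P\|T\|^2/n$ and $\tilde\eta(r_0)\ge1$, adding these bounds proves the claim.
\end{proof}

\end{document}
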